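# Mixed-model moving assembly lines with time-dependent walking: level sequences are optimal for two models, feasibility is undecidable for three

Claude

*Autonomous unpublished manuscript*

**Abstract**
At a moving assembly line, a worker's walking time to the material boxes depends on how far the previous workpiece has carried the worker downstream. A delay can therefore amplify itself from cycle to cycle. We ask whether a given model mix can be produced indefinitely at a given cycle time, without any worker passing the end of the station. The answer depends sharply on the number of models. For two models, the evenly spaced (level) sequence succeeds whenever any sequence with the same long-run mix does. This holds for any number of stations and for all convex nondecreasing completion time functions. The shortest cycle time then follows from a linear program whose size is polynomial in the input and the level sequence's period. For three models and four stations, the question is undecidable in Sedding's V-shaped walking time model. This holds for every fixed rational walking velocity above the conveyor's, with prescribed or free box positions, and also for cyclic sequences. The undecidability concerns the exact cycle time: the shortest cycle time can still be approximated to any accuracy.

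**Keywords** Scheduling · Moving assembly line · Walking time · Mixed-model sequencing · Level scheduling · Undecidability

## 1 Introduction

A worker at a moving assembly line fetches parts from boxes that stand still while the workpiece moves on. The duration of such a walk depends on when it begins. Sedding (2020a) describes it by a V-shaped function of time, and Sedding (2024) optimizes the box positions for a mix of product models. The objective there is the share-weighted mean makespan, with every cycle starting at time zero. It rests on the idea that a worker who is late after a long model catches up on a short one.

Sedding (2024, Sects. 2.4 and 7.5) also names the difficulty with this idea. A late worker is farther from the boxes, walks longer, and falls further behind. Preventing this is left to the production sequence. The question behind the objective thus remains open: at which cycle time can the line sustain its mix, and in which order should the models be launched?

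With constant processing times, this is the subject of mixed-model sequencing (Yano and Rachamadugu, 1991; Bard et al., 1992); see Boysen et al. (2009) for a survey. The closest result is due to Tsai (1995), who considers a finite horizon and one station. Minimizing the risk of conveyor stoppage or the utility work is strongly NP-hard in general, while two product types with constant times are solved efficiently. Level scheduling spreads each model evenly over time, and is usually motivated by a smooth demand for parts (Miltenburg, 1989). Golle et al. (2010) derive spacing rules for car sequencing from constant processing times.

Evenly spaced sequences are known to be optimal in several other settings. These include queueing systems with multimodular costs (Hajek, 1985; Altman et al., 2000) and heaps of two pieces (Bousch and Mairesse, 2002). They also arise from optimal threshold policies for the two Möbius maps of a scalar Kalman filter (Dance and Silander, 2019). To our knowledge, these results do not cover a pair of arbitrary convex completion time functions. Kawase et al. (2018) order finitely many piecewise-linear functions to optimize their composition, without station limits or a long-run mix.

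In this paper, we carry the worker's position from each cycle to the next and determine how the resulting problem depends on the number of models:

- We extend Sedding's model to an endless sequence of cycles at stations of finite length (Sect. 2).
- With three models and four stations, it is undecidable whether a given mix can be sustained at a given cycle time (Theorem 1, Sect. 3). This holds for prescribed and for free box positions. Some lines can sustain their mix, but with no cyclic sequence.
- With two models, the level sequence is feasible whenever any sequence with the same mix is (Theorem 2, Sect. 4). The only requirement is that completion times are continuous, convex and nondecreasing in the start time. Hence, one sequence is optimal for all stations, box placements and walking velocities at once.
- For two models, sequencing can therefore be removed from the joint sequencing and placement problem without loss (Sect. 5). An example shows that the weighted mean makespan can understate the required cycle time and select the wrong placement.
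- For any number of models, the cycle time can be approximated, and the problem without walking is decidable (Sect. 5.3). The undecidability is thus caused by walking.

Our reduction encodes a Turing tape by numbers, as in Moore (1990) and Koiran et al. (1994). It uses the theorem of Hooper (1966), as Blondel et al. (2001) do for piecewise-affine systems; see Gamarnik (2002) for undecidability in queueing. The additional difficulty here is that the stations do not interact, every map must be convex and monotone, and only three maps per station are available.

## 2 Modeling

We retain the station model of Sedding (2024), except for its restriction to a single cycle (assumption A5 there). Table 1 lists what takes its place.

**Table 1** Assumptions on successive cycles

| | |
|---|---|
| B1 | *Fixed launch rate* A workpiece enters each station every $c$ time units, indefinitely. All stations see the same sequence |
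| B2 | *Closed stations* Work on a workpiece takes place while it is inside the station. Workers do not interfere with each other |
| B3 | *No overload* There are no line stoppages and no utility workers |
| B4 | *No return time* The time to move to the next workpiece is neglected |

**Definition 1** A *line* consists of a set $I$ of $m$ product models, shares $r_i>0$ with sum one, a cycle time $c>0$, slopes $0\le a\le 1$ and $b\ge 0$, and finitely many stations. Each station has

- a fixed job sequence $(i,1),\dots,(i,n_i)$ for each model $i\in I$,
- an assembly time $\ell_{i,j}\ge 0$ and a box width $w_{i,j}\in\mathbb N$ for each job,
- a start $V$ of the placement area, and
- a floating allowance $\Delta\ge 0$.

In computational statements, all data are rational.

### 2.1 Box placement and walking time

A *box placement* arranges a station's boxes side by side, in any order and without gaps, beginning at $V$. Let $\pi_{i,j}$ be the upstream edge of box $(i,j)$. Time is counted from the workpiece's entry into the station, and it equals the workpiece's position. If job $(i,j)$ starts at $t$, it completes at

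$$C_{i,j}(t)=t+\ell_{i,j}+\max\{a(\pi_{i,j}-t),\ b(t-\pi_{i,j})\}. \tag{1}$$

The last term is the walking time. Sedding (2024) derives the slopes from the ratio $v>1$ of walking to conveyor velocity, for two walking strategies S1 and S2. In both cases they have the form

$$a=1-1/\lambda,\qquad b=\lambda-1,\qquad \lambda>1, \tag{2}$$

with $\lambda=(v+1)/(v-1)$ in S1 and $\lambda=(1+1/v)^2$ in S2.

The *cycle function* of model $i$ is $F_i=C_{i,n_i}\circ\dots\circ C_{i,1}$. Sedding's objective is $\phi=\sum_i r_iF_i(0)$.

### 2.2 Floating

A production sequence is an infinite word $\sigma=\sigma_1\sigma_2\cdots$ over $I$. After $k$ workpieces, the worker begins the next one at position $x_k$, where

$$x_0=0,\qquad x_k=G_{\sigma_k}(x_{k-1}),\qquad G_i(x)=\max\{0,\ F_i(x)-c\}. \tag{3}$$

The station ends at $c+\Delta$. Accordingly, $\sigma$ is *feasible at the station* if $x_k\le\Delta$ for all $k$. It is *feasible* if this holds at every station.

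**Property 1** Every $F_i$ and $G_i$ is continuous, convex and nondecreasing.

Indeed, (1) is a maximum of two lines with nonnegative slopes, and the three properties are preserved under composition and maximum. In particular, voluntary waiting never helps, and $x_0=0$ is the most favorable start.

### 2.3 Decision problem

A sequence *has mix $r$* if, for each $i$, the proportion of model $i$ among its first $k$ units tends to $r_i$. It is *cyclic* if it repeats one finite word.

**Definition 2** (Problem $\mathscr Sm$) Given a line with $m$ models, decide whether there are box placements for all stations and a feasible sequence with mix $r$.

We also consider the variant with prescribed placements, and the variants that ask for a cyclic sequence.

## 3 Computational complexity

**Theorem 1** *Fix any rational $\lambda>1$ and the slopes (2). Then $\mathscr S3$ is undecidable for lines with four stations. It remains undecidable if the placements are prescribed, if the sequence must be cyclic, or both.*

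We reduce from two problems on deterministic one-tape Turing machines. A machine has a state set $Q$, a tape alphabet $\Gamma$ disjoint from $Q$, and a partial transition function that moves the head in each step. A *configuration* is a pair of infinite words. The left word lists the cells to the left of the head, read outward. The right word lists the state, the scanned cell, and the cells to its right. Any state and any tape content are allowed, and the absolute head position is not recorded.

**Definition 3** A configuration is *immortal* if the run from it is infinite. It is *periodic* if the run returns to it.

It is undecidable whether a given machine has an immortal configuration (Hooper, 1966). It is also undecidable whether it has a periodic one (Kari and Ollinger, 2008). If a machine has stationary steps, we replace each by a move to the right and back, which affects neither property.

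The reduction has three stages. We first simulate the machine by many maps at four stations. We then compress these maps into three per station. Finally, we construct jobs and boxes that realize them.

### 3.1 Simulation at four stations

Regard the two words as stacks. We express the transitions by *rules*:

- A transition from $(q,\gamma)$ to $(q',\gamma')$ that moves right gives one rule. On the left stack, it pushes $\gamma'$. On the right stack, it pops $q$, pops $\gamma$, and pushes $q'$.
- Such a transition that moves left gives one rule for each $\gamma''\in\Gamma$. On the left stack, it pops $\gamma''$. On the right stack, it pops $q$ and $\gamma$, and then pushes $\gamma'$, $\gamma''$ and $q'$.

A rule sequence is *executable* from a configuration if every pop finds the named symbol on top. Executable sequences correspond to runs. Number the rules $1,\dots,h$. A machine without rules is trivial, and by duplicating a rule we may assume $h\ge2$.

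Let $\mathcal G$ be the class of maxima of finitely many lines that have rational intercepts and slopes of the form $\lambda^{2e}$, $e\in\mathbb Z$. This class is closed under maximum and composition.

Call $g\in\mathcal G$ *guarded* if $g(0)\ge0$ and $g(1)>1$. A guarded map keeps nonnegative values nonnegative, and it keeps values above 1 above 1. Compositions of guarded maps are guarded.

Number the symbols of $Q\cup\Gamma$ by $1,\dots,N$. We use two digit functions $d$: one assigns $2j$ to the $j$th symbol, the other assigns $2(N+1-j)$. Let $\beta\ge4N+1$ be a power of $\lambda^2$. For a finite or infinite word $w$, put

$$\operatorname{val}(w)=\sum_k d(w_k)\beta^{-k}\in[0,1/2].$$

For each symbol $\gamma$, define the guarded maps

$$\operatorname{push}_\gamma(y)=\max\Big\{\frac{y+d(\gamma)}{\beta},\ \beta\big(y-\tfrac12\big)\Big\},\qquad 
\operatorname{pop}_\gamma(y)=\max\Big\{\beta y-d(\gamma),\ \frac y\beta\Big\}.$$

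Every infinite word $w$ satisfies $2/\beta\le\operatorname{val}(w)\le1/2$. Hence,

$$\operatorname{push}_\gamma(\operatorname{val}(w))=\operatorname{val}(\gamma w),\qquad \operatorname{pop}_\gamma(\operatorname{val}(\gamma w))=\operatorname{val}(w). \tag{4}$$

We create one station for each combination of a stack and a digit function. At a station, let $g_k$ be the composition of the maps for rule $k$'s operations on that stack. Each $g_k$ is guarded. For a rule sequence $\tau=k_1\cdots k_l$, write $g_\tau=g_{k_l}\circ\dots\circ g_{k_1}$.

**Lemma 1** *Let $\tau$ be a finite nonempty rule sequence.*

*(a) It is executable from some configuration if and only if $g_\tau(0)\le1$ at all four stations.*

*(b) If $\tau\tau$ is executable from some configuration, then the machine has a periodic configuration.*

***Proof*** (a) Suppose $\tau$ is executable, and let $w$ be the initial content of a station's stack. By monotonicity and (4), $g_\tau(0)\le g_\tau(\operatorname{val}(w))\le1/2$.

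Conversely, perform the operations of $\tau$ on two initially empty stacks. A pop from an empty stack is skipped, and its symbol is recorded. In parallel, apply the corresponding maps at each station, starting from $y=0$.

Until some pop finds a wrong symbol, each station satisfies $y\ge\operatorname{val}(w)$ for the current finite content $w$ of its stack. This follows by induction: the first term of the maximum handles pushes and matching pops, and $y\ge0$ handles skipped pops.

Suppose that a pop of $\gamma$ finds $\gamma'\ne\gamma$. One of the two digit functions has $d(\gamma')-d(\gamma)\ge2$. At that station, the new value is at least 2. All later maps are guarded, so $g_\tau(0)>1$, contrary to the assumption. Thus, no pop finds a wrong symbol.

Let $u_1,u_2$ be the words recorded on the left and right stack, and let $u_1',u_2'$ be the final contents. Each rule ends by pushing a state on the right stack, and the next rule pops it first. Therefore, $u_2$ and $u_2'$ each consist of one state followed by tape symbols. It follows that $\tau$ is executable exactly from the configurations $(u_1\alpha_1,u_2\alpha_2)$ with infinite words $\alpha_1,\alpha_2$ over $\Gamma$. It transforms them into $(u_1'\alpha_1,u_2'\alpha_2)$.

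(b) Between the two executions of $\tau$, stack $j$ begins with both $u_j'$ and $u_j$. Hence, the longer of these words is the shorter one followed by a word $z_j$ over $\Gamma$. Take $\alpha_j=z_jz_j\cdots$, or any $\alpha_j$ if $z_j$ is empty. Then $u_j\alpha_j=u_j'\alpha_j$ for $j=1,2$, which gives a periodic configuration. □

### 3.2 Compression to three models

We let the worker's position store a clock in addition to the value $y$. Models $A$ and $B$ advance the clock, and model $C$ resets it. On the $k$th tick, $A$ also applies $g_k$. The main point is that this can be done with convex maps.

In the next lemma, a letter $X\in\{A,B,C\}$ also denotes a function, and it moves position $x$ to $\max\{0,X(x)\}$. Words are read from left to right.

**Lemma 2** *From guarded maps $g_1,\dots,g_h$, one can compute $A,B,C\in\mathcal G$ and a rational $\Delta>0$ with the following properties.*

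*(a) If $y\in[0,1]$ and $g_k(y)\le1$, then the word $B^{k-1}AB^{h-k}C$ leads from $y$ to $g_k(y)$ without exceeding $\Delta$.*

*(b) From any position $y\ge0$, every word of $h+1$ letters from $\{A,B\}$ leads above $\Delta$.*

*(c) Suppose that a word of $h$ letters from $\{A,B\}$, followed by $C$, leads from $y\ge0$ to $y'$ without exceeding $\Delta$. Let $\tau$ list the places of its letters $A$ in increasing order. Then $g_\tau(y)\le y'\le1$.*

***Proof*** Let $M>1$ be a power of $\lambda^2$ such that the lines defining the $g_k$ have slopes strictly between $1/M$ and $M$. For a large integer $Z$ and $k=0,\dots,h$, put

$$\zeta_k=\sum_{l=1}^kM^{l^2},\qquad \iota_k(y)=Z\zeta_k+M^{k(k+1)}y.$$

Note that $\iota_0$ is the identity. Define $\Delta=\iota_h(1)$ and

$$A=\max_{1\le k\le h}\ \iota_k\circ g_k\circ\iota_{k-1}^{-1},\qquad B=\max_{1\le k\le h}\ \iota_k\circ\iota_{k-1}^{-1},\qquad C=\iota_h^{-1}. \tag{5}$$

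These functions belong to $\mathcal G$. For large $Z$, we have

$$\iota_{k-1}(1)<\iota_k(0),\qquad k=1,\dots,h. \tag{6}$$

We claim that, for large $Z$, the $j$th term attains both maxima in (5) on the interval $\iota_{j-1}([0,1])$. Consider a line of the $k$th term with $k\ne j$. Its slope is $\eta M^{2k}$ with $1/M<\eta<M$. At $\iota_{j-1}(y)$, $y\in[0,1]$, its value is

$$Z\big[\zeta_k+\eta M^{2k}(\zeta_{j-1}-\zeta_{k-1})\big]+O(1), \tag{7}$$

where the last term does not depend on $Z$. Observe that $\zeta_{l+1}-\zeta_l=M^{2l+1}(\zeta_l-\zeta_{l-1})$. Summing this over $l$ gives

$$\begin{aligned}
\zeta_j-\zeta_k&\ge M^{2k+1}(\zeta_{j-1}-\zeta_{k-1})&&\text{if } j>k,\\
\zeta_k-\zeta_j&\le M^{2k-1}(\zeta_{k-1}-\zeta_{j-1})&&\text{if } j<k.
\end{aligned}$$

In both cases, the bracket in (7) is strictly less than $\zeta_j$. The $j$th term is at least $\iota_j(0)=Z\zeta_j$ on the interval. This proves the claim. A suitable $Z$ is computed from finitely many linear inequalities.

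By the claim, the word in (a) passes through the positions $\iota_l(y)$ for $l<k$ and $\iota_l(g_k(y))$ for $k\le l\le h$. By (6), they lie in $[0,\Delta]$. The final $C$ leads to $g_k(y)$. This proves (a).

Now start at $y\ge0$ with any word over $\{A,B\}$, and bound the $k$th step from below by the $k$th term in (5). After $h$ letters, the position is at least $\iota_h(g_\tau(y))$, where $\tau$ lists the places of the letters $A$. If the position is at most $\Delta$, then $C$ leads to a position between $g_\tau(y)$ and 1. This proves (c).

Finally, the position after $h$ letters is at least $\iota_h(0)>\iota_{h-1}(1)$. Since $g_h$ is guarded, the $h$th term shows that a further $A$ or $B$ leads above $\iota_h(1)=\Delta$. This proves (b). □

### 3.3 Construction of jobs and boxes

Any functions in $\mathcal G$ can be produced by walking. Moreover, the instance can force its own box placement.

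**Lemma 3** *Let $X_1,\dots,X_m\in\mathcal G$ and a rational $\Delta>0$ be given. One can compute a number $c_0$ and, for every rational $c\ge c_0$, a station with rational box widths and a designated placement such that:*

*(a) under the designated placement, $F_i(x)=X_i(x)+c$ for all $i$ and all $x\in[0,\Delta]$;*

*(b) under any other placement, $F_i(0)>c+\Delta$ for some $i$.*

***Proof*** *Slopes.* Fix a model $i$ and omit its index on the job data. Let $\psi(u)=\max\{u/\lambda,\lambda u\}$. By (2), we can write (1) as

$$C_j(t)=\ell_j+\pi_j+\psi(t-\pi_j).$$

Let $t_j(x)$ be the start time of job $j$ if the cycle starts at $x$. It is strictly increasing in $x$. Given numbers $\xi_1,\dots,\xi_{n_i}$, we set $\pi_j=t_j(\xi_j)$ successively for $j=1,\dots,n_i$. Then job $j$ contributes a slope factor $\lambda$ for $x>\xi_j$ and $1/\lambda$ for $x<\xi_j$. Away from the $\xi_j$, the slope of $F_i$ is therefore

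$$\lambda^{\,|\{j:\ \xi_j<x\}|-|\{j:\ \xi_j>x\}|}.$$

Take $\xi_1=-iY$, with $Y>0$ fixed below. For each breakpoint of $X_i$ in $(0,\Delta)$ at which the slope grows by the factor $\lambda^{2e}$, append $e$ copies of this breakpoint to the list. Then append copies of $0$ and of $\Delta$ so that $n_i\ge2$ and the slopes of $F_i$ and $X_i$ agree just to the right of 0. Now $F_i-X_i$ is constant on $[0,\Delta]$.

*Walking times.* The deviations $u_j(x)=t_j(x)-\pi_j$ satisfy

$$u_1(x)=x+iY,\qquad u_{j+1}(x)=\psi(u_j(x))-\psi(u_j(\xi_{j+1})).$$

On $[0,\Delta]$, this gives $u_2(x)=\lambda(x-\xi_2)$. Thus, on this interval, $u_2,u_3,\dots$ depend neither on $Y$ nor on the assembly times. From start 0, the total walking time of model $i$ is $biY+\Omega_i$, where $\Omega_i$ is independent of these parameters. Hence, (a) holds if

$$\sum_j\ell_{i,j}=c+X_i(0)-biY-\Omega_i. \tag{8}$$

*Parameters.* Put

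$$R=\max_i\big(\Omega_i+\max\{0,\Delta-X_i(0)\}\big),\qquad Y=1+R/b,\qquad R'=(bmY+R)(1+1/a).$$

Choose $\ell_{i,j}$ for $j<n_i$ such that the sums $S_{i,j}=\sum_{k<j}\ell_{i,k}$ equal $3R'(i+m(j-2))$ for $j\ge2$. These are distinct positive multiples of $3R'$, while $S_{i,1}=0$. The last assembly time $\ell_{i,n_i}$ is determined by (8). It is nonnegative for all $c$ above a computable bound $c_0>0$.

*Forced placement.* Consider either the designated positions or any box positions with $F_i(0)\le c+\Delta$ for all $i$. By (8), the total walking time of model $i$ from start 0 is at most $biY+R$. So job $(i,j)$ starts within $bmY+R$ of $S_{i,j}$. As $b\ge a$, its box is within $(bmY+R)/a$ of its start time. Therefore,

$$|\pi_{i,j}-S_{i,j}|\le R'. \tag{9}$$

In particular, the designated positions are distinct, and the smallest is $V=-mY$. Let each box's width be the distance to the next designated position, and give the last box width 1. The designated positions then form a box placement.

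Now take any placement with $F_i(0)\le c+\Delta$ for all $i$. By (9), the $m$ boxes $(i,1)$ come first, and the other boxes follow in the designated order. Job $(i,1)$ walks for at least $-b\pi_{i,1}$, so

$$\pi_{i,1}\ge-iY-R/b>-(i+1)Y.$$

Thus, only box $(m,1)$ can stand at $-mY$. If $m\ge2$, its width is $Y$, and of the remaining boxes only $(m-1,1)$ can stand at $-(m-1)Y$. Continuing in this way shows that the placement is the designated one. This proves (b). □

### 3.4 Proof of Theorem 1

Given a machine, apply Lemma 2 to each of the four stations of Sect. 3.1. Then apply Lemma 3 to the resulting functions $A,B,C$, with a common cycle time $c$. Multiplying all times and lengths by a common denominator makes the widths integral and preserves feasibility. We argue in the unscaled instance. The shares are

$$r_A=r_C=\frac1{h+1},\qquad r_B=\frac{h-1}{h+1}.$$

Every model must be produced. By Lemma 3(b) and monotonicity, only the designated placements can be feasible. Prescribing them thus does not change the answer, and the stations move as in Lemma 2.

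Suppose the machine has an immortal configuration, with rule sequence $k_1k_2\cdots$. Replace each rule $k$ by the word $B^{k-1}AB^{h-k}C$. The resulting production sequence has mix $r$. It is feasible by Lemmas 1(a) and 2(a). If the configuration is periodic, the sequence can be chosen cyclic.

Conversely, let $\sigma$ be feasible with mix $r$. Cut it into blocks after each $C$. By Lemma 2(b), every block has at most $h+1$ letters. Call a block *full* if it has exactly $h+1$ letters, and *short* otherwise.

Since $r_C=1/(h+1)$, only $o(n)$ of the first $n$ blocks are short. Since $r_A=r_C$, these $n$ blocks contain $n+o(n)$ letters $A$. Only $o(n)$ of these letters lie in short blocks. Consequently, there are stretches of consecutive full blocks with arbitrarily many letters $A$.

Take such a stretch, and let $\tau$ list the places of its letters $A$ within their blocks, in order of occurrence. Lemma 2(c) and monotonicity give $g_\tau(0)\le1$ at all four stations. By Lemma 1(a), $\tau$ is executable. So the machine has arbitrarily long runs. The configurations that allow at least $l$ steps form a nonempty closed subset of a compact space, and these sets decrease with $l$. Their intersection contains an immortal configuration.

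If $\sigma$ is cyclic, then its sequence of blocks is periodic after the first block. Short blocks have density zero, so all these blocks are full. Let $\tau$ be the rule sequence of one period. It is nonempty, and $\tau\tau$ is executable as above. Lemma 1(b) yields a periodic configuration.

Thus, a feasible sequence with mix $r$ exists exactly if the machine has an immortal configuration. A cyclic one exists exactly if the machine has a periodic configuration. □

Blondel et al. (2002) give a machine that never halts and has no periodic configuration. Our reduction turns it into the following.

**Corollary 1** *For the slopes of Theorem 1, there is a line with three models and four stations that has a feasible sequence with its mix $r$, but no cyclic one.*

## 4 Level sequences for two models

In this section, $I=\{1,2\}$ and the shares may be irrational. The cycle functions are arbitrary continuous, convex, nondecreasing functions on $[0,\infty)$. We do not use (1).

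**Definition 4** The *level sequence* for mix $r$ has $\sigma_k=1$ if $\lfloor kr_1\rfloor>\lfloor(k-1)r_1\rfloor$, and $\sigma_k=2$ otherwise.

Any $k$ consecutive units of the level sequence contain $\lfloor kr_1\rfloor$ or $\lceil kr_1\rceil$ units of model 1. So they contain at most $\lceil kr_i\rceil$ units of model $i$, for both $i$.

Fix a station and a sequence with mix $r$ that is feasible there. Let $(x_k)$ be its trajectory. If some $z\in[0,\Delta]$ has $G_1(z)\le z$ and $G_2(z)\le z$, then no sequence ever leads above $z$, so every sequence is feasible. In Sects. 4.1 and 4.2, we assume that there is no such $z$.

### 4.1 Interchanging two units

**Property 2** The maps $G_1,G_2$ can be named $H$ (heavy) and $L$ (light) such that some interval $[p,q]\subseteq[0,\Delta]$ satisfies

$$L(p)=p,\qquad L(x)\le x<H(x)\quad\text{for all }x\in[p,q],$$

and $x_k\in[p,q]$ for all large $k$.

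***Proof*** Suppose that $(x_k)$ is eventually nondecreasing. Then it converges. Both models occur infinitely often, so its limit is a fixed point of both maps, which we have excluded.

Hence, one of the maps, say $L$, strictly decreases the position infinitely often. By convexity, $\{x\in[0,\Delta]:L(x)\le x\}$ is an interval $[p,q]$, and the trajectory visits it infinitely often. By our assumption, $H(x)>x$ on this interval. We have $L(p)=p$, by continuity if $p>0$ and by $L\ge0$ if $p=0$.

Both maps send $[p,\infty)$ into itself. For $x\in(q,\Delta]$, we have $L(x)>x>q$ and $H(x)\ge H(q)>q$. So the trajectory cannot leave $[p,q]$ to the left, and it could not return after leaving to the right. □

We use $H$ and $L$ also as names of the models. The effect of producing $H$ before $L$, instead of after it, is

$$D(x)=L(H(x))-H(L(x)).$$

The following lemma is the key step.

**Lemma 4** *The function $D$ is nondecreasing on $[p,q]$.*

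***Proof*** Let primes denote right derivatives. For the convex nondecreasing maps $H$ and $L$, these exist, are nonnegative and nondecreasing, and obey the chain rule. From $L(x)\le x\le H(x)$, we get

$$D'(x)=L'(H(x))\,H'(x)-H'(L(x))\,L'(x)\ge L'(x)H'(x)-H'(x)L'(x)=0.$$

A continuous function with nonnegative right derivative is nondecreasing. □

The trajectory uses $H$ inside $[p,q]$, so $H(p)\le q$. Moreover, $D(p)=L(H(p))-H(p)\le0$. We can therefore define

$$\theta=\max\{x\in[p,q]:\ H(x)\le q,\ D(x)\le0\}.$$

By Lemma 4 and the maximality of $\theta$, every $x\in[p,q]$ satisfies

$$x\le\theta\ \Longrightarrow\ H(x)\le q\ \text{ and }\ D(x)\le0, \tag{10a}$$

$$x>\theta\ \text{ and }\ H(x)\le q\ \Longrightarrow\ D(x)>0. \tag{10b}$$

### 4.2 Threshold rule

The *threshold rule* produces $H$ at positions $x\le\theta$, and $L$ at positions $x>\theta$. It keeps the worker in $[p,q]$. Let $N_k(x)$ be the number of units $H$ in its first $k$ steps from $x$.

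Within $[p,q]$, a run of consecutive units $H$ has length at most

$$\kappa=\frac{q-p}{\min_{x\in[p,q]}(H(x)-x)}.$$

**Lemma 5** *If a word of length $n$ keeps the worker in $[p,q]$ from start $x$, then it contains at most $N_n(x)+\kappa$ units $H$.*

***Proof*** Among the rearrangements of the word that stay in $[p,q]$, choose one that follows the threshold rule for as long as possible. Let $y$ be the position at its first deviation, if there is one. We show that the remainder of the word does not contain both models. Suppose it does.

If $y\le\theta$, the remainder begins with $L^jH$ for some $j\ge1$. Each of these units $L$ starts at or below $\theta$. Interchange the $H$ with the $L$ before it. By (10a), the position between the two units is at most $q$, and the position after them does not increase. By monotonicity, no later position increases. After $j$ such interchanges, the remainder begins with $H$.

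If $y>\theta$, the remainder begins with $H^jL$ for some $j\ge1$. Each of these units $H$ starts above $\theta$ and ends at or below $q$. Interchange the $L$ with the $H$ before it. The position between the two units stays at most $q$, and by (10b) the position after them decreases. After $j$ such interchanges, the remainder begins with $L$.

No position falls below $p$. So both cases contradict the choice of the rearrangement. The word is therefore a prefix of the threshold sequence, followed by a run of a single model. This run contains at most $\kappa$ units $H$. □

Put $z=L(\theta)$ and $J=[z,H(\theta)]\subseteq[p,q]$. The threshold rule maps $J$ into itself. The next proof is the usual order argument for monotone circle maps, written out for our case.

**Lemma 6** *For every $k\ge1$, we have $N_k(z)\ge\lceil kr_H\rceil$.*

***Proof*** We first show that $N_k(x)\le N_k(z)$ for all $x\in J$. Run the threshold rule from $z$ and from $x$ in parallel. We claim that, after each step, the first run either has produced more units $H$, or has produced equally many and is at a position no greater than the second run's.

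This holds at the start. If the counts are equal, then either both runs choose the same model and keep their order, or the first chooses $H$ and takes the lead. A lead can only vanish if the first run applies $L$ at some $y\le H(\theta)$ while the second applies $H$ at some $y'\ge L(\theta)$. In that case,

$$L(y)\le L(H(\theta))\le H(L(\theta))\le H(y')$$

by (10a). This proves the claim.

Let $x^*$ be a position of the given trajectory from which it stays in $[p,q]$. Lemma 5 gives $\liminf_n N_n(x^*)/n\ge r_H>0$. So the threshold sequence from $x^*$ contains an $H$. As runs of $H$ are finite, some $H$ is followed by $L$. The position between these two units lies in $(\theta,H(\theta)]\subseteq J$. From there on, any $k$ consecutive steps contain at most $N_k(z)$ units $H$. Hence, $r_H\le N_k(z)/k$. □

### 4.3 Optimality of the level sequence

**Theorem 2** *Consider two models with shares $r_1,r_2>0$ and any number of stations. Let all cycle functions be continuous, convex and nondecreasing.*

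*(a) If some sequence with mix $r$ is feasible at a station, then there is a model $i$ with the following property. Every sequence that, for all $k$, has at most $\lceil kr_i\rceil$ units of model $i$ among any $k$ consecutive units is feasible at this station.*

*(b) If each station has some feasible sequence with mix $r$, then the level sequence is feasible at all stations.*

***Proof*** Part (b) follows from (a), since the level sequence meets the condition for both models.

For (a), we may assume the setting of Sects. 4.1 and 4.2, because otherwise every sequence is feasible. Take $i=H$, and let $\sigma$ meet the condition. Define

$$y_0=z,\qquad y_k=\max\{z,\ G_{\sigma_k}(y_{k-1})\}.$$

By monotonicity, $y_k$ is an upper bound on the worker's position under $\sigma$. It suffices to show that $\sigma_k=H$ implies $y_{k-1}\le\theta$. Then all $y_k$ lie in $J\subseteq[0,\Delta]$.

Suppose that step $l$ is the first with $\sigma_l=H$ and $y_{l-1}>\theta$. Let $j<l$ be the last index with $y_j=z$. Among steps $j+1,\dots,l-1$, every $H$ starts at or below $\theta$. Every $L$ among them starts above $\theta$, since it would otherwise lead to $z$. Thus, these steps follow the threshold rule from $z$.

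In step $l$, the threshold rule would produce $L$, but $\sigma$ produces $H$. With $k=l-j$, the units $\sigma_{j+1},\dots,\sigma_l$ therefore include $N_k(z)+1$ units $H$. By Lemma 6, this exceeds $\lceil kr_H\rceil$, a contradiction. □

The level sequence depends on the shares alone. It thus minimizes the cycle time for given allowances, and it minimizes all allowances simultaneously for a given cycle time. Part (a) also applies to lines with many models, at any station that distinguishes only two variants. There, it provides a spacing rule that admits every sustainable share of the two variants.

***Remark 1*** Theorem 2 also covers shared boxes, gaps between boxes, constant pick times, and Euclidean walks, which Klampfl et al. (2006) consider. For the latter, let $\delta(t)$ be the distance from the workpiece to a box at time $t$. A worker with velocity $v>1$ who leaves at $t$ reaches the box at $t+\delta(t)/v$, which is convex and increasing in $t$. The return time $t'$ solves $t'-\delta(t')/v=t+\delta(t)/v$. The left side is concave and increasing in $t'$, so $t'$ is convex and increasing in $t$.

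***Remark 2*** Monotonicity without convexity is not enough. Let $\Delta=4$. At the positions $0,1,2,3,4$, let $G_1$ take the values $2,4,4,5,5$, and let $G_2$ take the values $0,0,1,1,3$. Interpolate linearly. Repeating $11222$ is feasible, with positions $2,4,3,1,0$. The level sequence for the same mix repeats $22121$. It has positions $0,0,2,1,4,3,1,4,3,5$ and is infeasible.

## 5 Mathematical programming

We return to the walking time model (1).

### 5.1 Cycle time and box placement

Let $\sigma$ be a cyclic sequence with period $P$. For one station, consider the following constraints, for $k=1,\dots,P$, $i=\sigma_k$ and $j=1,\dots,n_i$:

$$\begin{aligned}
t_{k,0}&=y_{k-1},\\
t_{k,j}&\ge t_{k,j-1}+\ell_{i,j}+a(\pi_{i,j}-t_{k,j-1}),\\
t_{k,j}&\ge t_{k,j-1}+\ell_{i,j}+b(t_{k,j-1}-\pi_{i,j}),\\
y_k&\ge t_{k,n_i}-c,\qquad 0\le y_k\le\Delta,\qquad y_0=y_P.
\end{aligned} \tag{11}$$

They are jointly linear in $t$, $y$, $\pi$ and $c$.

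**Lemma 7** *For given $\pi$ and $c$, the sequence $\sigma$ is feasible at the station if and only if (11) has a solution.*

***Proof*** A solution satisfies $y_k\ge G_{\sigma_k}(y_{k-1})$. By monotonicity, $x_k\le y_{k\bmod P}\le\Delta$ for all $k$.

Conversely, $x_0=0\le x_P$ implies $x_0\le x_P\le x_{2P}\le\cdots$. If $\sigma$ is feasible, these positions converge to some $y_0$. By continuity, the trajectory from $y_0$ stays in $[0,\Delta]$ and returns to $y_0$ after $P$ steps. This trajectory and its job completion times solve (11). □

**Corollary 2** *Let $m=2$, let $P$ be the denominator of $r_1$, and use the level sequence in (11).*

*(a) For prescribed placements, the shortest cycle time over all sequences with mix $r$ is the largest of the stations' minima of $c$ subject to (11). It is computed in time polynomial in the input length and $P$.*

*(b) For free placements, the same formula holds if each station also optimizes $\pi$ over its box placements. In particular, $\mathscr S2$ is decidable.*

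***Proof*** The level sequence has period $P$. Apply Theorem 2(b) and Lemma 7, and note that increasing $c$ preserves feasibility. □

The placement in (b) can be expressed by the disjunctive constraints of Sedding (2024, Sect. 4.2). The joint problem then needs one binary variable per pair of boxes at a station, and none for the production sequence.

For three models, Lemma 7 and Theorem 1 give the opposite conclusion. When a feasible cyclic sequence with mix $r$ exists, its shortest period admits no computable upper bound. Otherwise, we could decide existence by testing all sequences up to that bound.

### 5.2 Comparison with the weighted mean makespan

Take one station with $v=9$ and strategy S1, so that $a=1/5$ and $b=1/4$. Two models have equal shares and one job each. The assembly times are 68 and 52, and the box widths are 8 and 1. Let $V=0$, and let $\Delta\ge8$ be arbitrary. Table 2 compares the two placements.

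**Table 2** Weighted mean makespan and shortest sustainable cycle time

| Box order | $\pi_{1,1}$ | $\pi_{2,1}$ | $\phi$ | Shortest cycle time |
|---|---|---|---|---|
| 2, 1 | 1 | 0 | 60.1 | 61 |
| 1, 2 | 0 | 8 | 60.8 | 60 |

For the first order, $F_1(x)\ge68.2+0.8x$ and $F_2(x)\ge52+1.25x$. Producing model 1 and then model 2 leads from $x$ to at least $x+2.25(61-c)$. For $c<61$, the level sequence therefore drifts without bound. By Theorem 2, every other sequence with this mix fails as well. For $c=61$, the positions alternate between 0 and 7.2.

For the second order and $c=60$, the positions alternate between 0 and 8, and the worker never walks. This is optimal because 60 is the mean assembly time.

Thus, $\phi\le c$ does not ensure that overload can be avoided, however long the station is. Minimizing $\phi$ can also reject a placement that needs no walking at all.

### 5.3 Approximation for any number of models

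**Theorem 3** *Let the placements be prescribed, let $\Delta_s$ be the allowance of station $s$, and let $\varepsilon>0$ be rational. There is an algorithm that accepts if a feasible sequence with mix $r$ exists at cycle time $c$, and rejects if none exists at cycle time $c+\varepsilon$. Its running time is polynomial in the input length and $\prod_s(1+\Delta_s/\varepsilon)$. If $a=b=0$, then $\mathscr Sm$ is decidable for every $m$.*

***Proof*** Round each $G_i$ down to multiples of $\varepsilon$. The rounded map lies between the exact maps for cycle times $c+\varepsilon$ and $c$. By monotonicity, the same holds for the trajectories. So it suffices to decide the rounded problem.

Its feasible position vectors form a finite directed graph, with arcs labeled by models. We claim that an infinite walk from the zero vector has mix $r$ if and only if some reachable strongly connected component carries a nonnegative circulation with total flow $r_i$ on the arcs labeled $i$. The latter is tested by linear programming.

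An infinite walk eventually stays in one component, and any limit point of its arc frequencies is such a circulation. Conversely, scale a rational circulation to integers and decompose it into cycles. In phase $k=1,2,\dots$, traverse each cycle $k$ times in proportion to its multiplicity, and join the cycles by shortest paths. The joining paths have density zero, so this walk has mix $r$.

If $a=b=0$, the placement is irrelevant. Choose $\varepsilon$ such that $c$ and all assembly times are multiples of it. Rounding then changes nothing. □

Bisection on $c$ approximates the infimum of the feasible cycle times to any accuracy. Free placements can be handled by enumeration.

## 6 Conclusion

We studied whether a mixed-model line can sustain its mix when walking times depend on the floating worker's position. With two models and convex nondecreasing cycle functions, the level sequence is optimal at all stations at once. Box placement can then be optimized directly for the true cycle time. With three models and four stations, no algorithm decides feasibility at an exact cycle time, although approximation remains possible.

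We do not know whether the problem is decidable for three or more models at one, two or three stations. For two models, it remains open whether the running time can be made polynomial in $\log P$. Our results concern an endless horizon without overload; minimizing utility work under time-dependent walking is a separate question.
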